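# Exact Convergence Conditions for a Synchronous Landmark-Inertial SLAM Observer under Bounded Motion and Arbitrary GNSS Outages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saha, van Goor and Banavar recently proposed a synchronous observer for Landmark-Inertial Simultaneous Localisation and Mapping (LI-SLAM) with intermittent GNSS measurements. Their stability theorems require outages of bounded length, a gain inequality, a special initialisation and, without a magnetometer, a non-collinearity condition on internal signals. This paper removes these requirements and determines exactly when the same observer converges, assuming exact measurements, continuously visible landmarks and bounded speed. With a magnetometer and a non-vertical field, the observer error is almost-globally asymptotically and locally exponentially stable for every GNSS availability signal $\sigma$. The full state then converges from almost every initial estimate if and only if $\int_0^\infty\sigma(t)e^{2qt}dt=\infty$, where $q$ is the forgetting gain. Without a magnetometer, and for bounded position, it does so if and only if the discounted horizontal spread of the GNSS fixes is not integrable. Local exponential stability and boundedness of the correction terms are also characterised exactly.

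## I. INTRODUCTION

In LI-SLAM, a robot estimates its attitude, velocity and position, together with a map, from an Inertial Measurement Unit (IMU) and body-frame measurements of landmark positions. Solutions with non-local guarantees include a sensor-based Kalman filter [1] and the geometric observers of [2], [3]. The last of these uses the extended Euclidean group of [4] and the synchronous observer architecture of [5], [6].

These sensors cannot detect a translation of the whole scene or its rotation about the vertical [7]. Saha, van Goor and Banavar [8] therefore added a magnetometer and intermittent GNSS positions. Their main theorem states almost-global asymptotic and local exponential stability under three hypotheses:

1. Every interval of length $T$ contains a GNSS window of length $\tau$.
2. The gains satisfy $2n\tau qe^{-2qT}k_p+(8q^2\tau^2e^{-4qT}-1)k_x>0$. For fixed $n,q,\tau$, this forces $k_p/k_x$ to grow exponentially in $T$.
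3. The auxiliary state starts in a prescribed set that depends on $T$ and $\tau$.

A revised version [9] omits the magnetometer and assumes bounded states and inputs. It keeps the three hypotheses and adds a fourth: two signals generated by the observer must be uniformly non-collinear whenever GNSS is available. It names the relaxation of the first and fourth hypotheses as a direction for future work.

This paper shows that the observer needs none of the four. For all positive gains, every initial value of the dynamic auxiliary states and every measurable availability signal, Theorem 1 gives necessary and sufficient conditions for almost-global stability, local exponential stability, bounded correction terms and convergence of the full state. The conditions involve only the availability signal, the GNSS fixes, the magnetic field and $q$. Speed is assumed bounded throughout. Position is assumed bounded only for the full-state statement when the magnetometer gives no heading information.

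With a magnetometer and a non-vertical field, it follows that outages may grow arbitrarily fast, provided that windows of a fixed length keep occurring. Without a magnetometer, a robot that takes its fixes alternately at two sites has a sharp logarithmic threshold on the growth of the outages.

The main difficulty is that the discounted Gramian which sets the observer gains degenerates during long outages, as in least squares with forgetting [10]. The proofs in [8], [9] rely on excluding this. We show that it degenerates in one direction only, and that gravity excites the roll and pitch corrections regardless. We then identify the remaining excitation with the spread of the fixes.

Some tools are classical. The attitude correction is a complementary filter [11], whose explicit solvability was shown by Berkane and Tayebi [12]. We write it as a linear equation using the quadratic form associated with Davenport's method [13], and treat its integrable perturbation in the manner of Levinson [14]. The contraction step in Lemma 5 is a standard argument from adaptive identification [15].

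Section II fixes notation and Section III describes the problem. Section IV recalls the observer and proves the main theorem. Section V applies it to specific outage patterns. The longer proofs of lemmas are in the appendices.

## II. PRELIMINARIES

We write $\langle A,B\rangle=\mathrm{tr}(A^\top B)$, $|A|^2=\langle A,A\rangle$ and $|A|_P^2=\mathrm{tr}(APA^\top)$. The spectral norm is $\|A\|$. The horizontal part of a vector or matrix with three rows is $A^h=(I_3-\mathbf e_3\mathbf e_3^\top)A$. Differential equations are understood in the sense of Carathéodory.

**Definition 1.** A function $\phi\ge0$ is *persistently exciting* (PE) if there are $T,\tau>0$ with $\int_t^{t+T}\phi\ge\tau$ for all $t\ge0$.

An availability signal that satisfies the first hypothesis above is PE.

**Definition 2.** An equilibrium is *almost-globally asymptotically stable* (AGAS) if it is uniformly stable and attracts every initial value at $t=0$ outside a closed null set. *Local exponential stability* (LES) is always meant uniformly in the initial time.

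### A. Lie groups

The group $\mathbf{SIM}_k(3)$ and its Lie algebra consist, respectively, of the matrices
$$
(R,V,A)=\begin{pmatrix}R&V\\0&A\end{pmatrix},\qquad(\Omega,W,S)=\begin{pmatrix}\Omega^\times&W\\0&S\end{pmatrix}.
$$
Here $R\in\mathbf{SO}(3)$, $V,W\in\mathbb R^{3\times k}$, $A\in\mathbf{GL}(k)$, $S\in\mathbb R^{k\times k}$ and $\Omega^\times b=\Omega\times b$. Setting $A=I$ and $S=0$ gives $\mathbf{SE}_k(3)$ and its Lie algebra.

A unit quaternion $\mathfrak q=(\mathfrak q_0,\vec{\mathfrak q})$ defines a rotation $\mathcal R=\mathcal R(\mathfrak q)$ whose entries are quadratic forms in $\mathfrak q$. The quaternion product $\omega\mapsto\mathfrak q\omega$ is an isometry from $\mathbb R^3$ onto $\mathfrak q^\perp$, and $\dot{\mathfrak q}=\frac12\mathfrak q\omega$ corresponds to $\dot{\mathcal R}=\mathcal R\omega^\times$. Moreover,
$$
b^\top\mathcal Rb=|b|^2-2|\vec{\mathfrak q}\times b|^2,\qquad|\mathcal R-I|=2\sqrt2\,|\vec{\mathfrak q}|,\qquad|(\mathcal R^\top-I)\mathbf e_3|=2|\vec{\mathfrak q}^{\,h}|.\tag{1}
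$$

## III. PROBLEM DESCRIPTION

### A. LI-SLAM Dynamics and Measurements

The model is that of [8]. The attitude $R$, velocity $v$, position $x$ and landmarks $p_1,\dots,p_n$ satisfy
$$
\dot R=R\Omega^\times,\qquad\dot v=Ra+g\mathbf e_3,\qquad\dot x=v,\qquad\dot p_i=0,
$$
where $n\ge1$, $g\neq0$, and $(\Omega,a)$ are the IMU inputs. The landmark, magnetometer and GNSS measurements are
$$
y_i=R^\top(p_i-x),\qquad y_m=R^\top\mathring y_m,\qquad y_x=\sigma x.
$$
The unit vector $\mathring y_m$ is constant and known, and $\sigma(t)\in\{0,1\}$ indicates whether GNSS is available.

**Assumption 1.** The inputs are locally integrable, $\sigma$ is measurable, and $v$ is bounded.

### B. Lie Group Interpretation

Let $V=(v\ x\ p_1\cdots p_n)$ and $X=(R,V)\in\mathbf{SE}_{n+2}(3)$. Define
$$
C_v=\begin{pmatrix}1\\0\\\mathbf 0_n\end{pmatrix},\quad C_x=\begin{pmatrix}0\\1\\\mathbf 0_n\end{pmatrix},\quad C=\begin{pmatrix}\mathbf 0_n^\top\\\mathbf 1_n^\top\\-I_n\end{pmatrix},\quad\mathbf u=\begin{pmatrix}0\\1\\\mathbf 1_n\end{pmatrix},
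$$
and put $S_N=-C_vC_x^\top$ and $W_G=g\mathbf e_3C_v^\top$. Then
$$
\dot X=XU+GX+NX-XN,\qquad Y:=(y_1\cdots y_n)=-R^\top VC,
$$
where $U=(\Omega,aC_v^\top,0)$, $G=(0,W_G,0)$ and $N=(0,0,S_N)$.

Translating the scene by $b$ adds $b\mathbf u^\top$ to $V$. The coordinates unaffected by this are $V\Pi$, where $\Pi=(C_v\ \ C)$. We have
$$
\mathbf u^\top\Pi=0,\quad\mathbf u^\top S_N=0,\quad I=C_x\mathbf u^\top+\Pi\Lambda,\qquad\Lambda:=\begin{pmatrix}1&0&\mathbf 0_n^\top\\\mathbf 0_n&\mathbf 0_n&-I_n\end{pmatrix}.\tag{2}
$$

## IV. OBSERVER DESIGN

### A. Synchronous Observer Architecture

We use the observer of [8] without change. It has an estimate $\hat X=(\hat R,\hat V)$ and an auxiliary state $Z=(I_3,V_Z,A_Z)\in\mathbf{SIM}_{n+2}(3)$, with
$$
\dot{\hat X}=\hat XU+G\hat X+N\hat X-\hat XN+Z\Delta Z^{-1}\hat X,\qquad\dot Z=(G+N)Z-Z\Gamma.\tag{3}
$$
Fix gains $k_x,k_p,k_{Rx},k_{Rp},q>0$ and $k_m\ge0$. The choice $k_m=0$ gives the observer of [9]. Put
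$$
\kappa_x=k_x+k_{Rx},\qquad\kappa_p=k_p+nk_{Rp},\qquad Q=k_x\sigma C_xC_x^\top+k_pCC^\top,
$$
$$
\xi=V_ZA_Z^{-1},\qquad\mu_x=x-\xi C_x,\qquad\mu_Z=\xi C\mathbf 1_n,\qquad\hat Y=-\hat R^\top\hat VC.
$$
The correction terms $\Delta=(\Omega_\Delta,W_\Delta,0)$ and $\Gamma=(0,W_\Gamma,S_\Gamma)$ are
$$
\begin{aligned}
\Omega_\Delta&=4k_{Rx}\sigma(\hat x-\xi C_x)\times\mu_x+4k_{Rp}\,\mu_Z\times\hat R(Y-\hat Y)\mathbf 1_n+4k_m(\hat Ry_m)\times\mathring y_m,\\
W_\Delta&=\big(\kappa_x\sigma(x-\hat x)C_x^\top-\kappa_p\hat R(Y-\hat Y)C^\top\big)A_Z^{-\top},\\
W_\Gamma&=\big(-\kappa_x\sigma\mu_xC_x^\top+\kappa_p\xi CC^\top\big)A_Z^{-\top},\\
S_\Gamma&=qI-\tfrac12A_Z^{-1}QA_Z^{-\top}.
\end{aligned}\tag{4}
$$
The observer error $\bar E=Z^{-1}X\hat X^{-1}Z$ has components $R_{\bar E}=R\hat R^\top$ and $V_{\bar E}=\eta A_Z$, where
$$
\eta=V-\xi-R_{\bar E}(\hat V-\xi).
$$
Differentiation gives [5], [8]
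$$
\dot R_{\bar E}=-R_{\bar E}\Omega_\Delta^\times,\qquad\dot V_{\bar E}=-V_{\bar E}S_\Gamma+(I-R_{\bar E})W_\Gamma-R_{\bar E}W_\Delta.\tag{5}
$$
The trajectory of $Z$ does not depend on $\hat X$, so (5) is a time-varying system on $\mathbf{SE}_{n+2}(3)$. The map $\hat X(0)\mapsto\bar E(0)$ is a diffeomorphism and therefore preserves null sets.

Below, $A\lesssim B$ means $A\le cB$ for a constant $c$ independent of the time variables and of the estimate. We write $A\asymp B$ if $A\lesssim B\lesssim A$. Constants in $O(\cdot)$ may also depend on the initial estimate.

### B. Structure of the Correction Terms

The definition of $\eta$ gives
$$
\hat V-V=(R_{\bar E}^\top-I)(V-\xi)-R_{\bar E}^\top\eta,\tag{6}
$$
$$
\hat x-\xi C_x=R_{\bar E}^\top(\mu_x-\eta C_x),\qquad\hat R(Y-\hat Y)=\xi C-R_{\bar E}^\top(\xi+\eta)C.\tag{7}
$$
The Gramian $P=A_ZA_Z^\top$ satisfies $\dot P=S_NP+PS_N^\top-2qP+Q$, so
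$$
P(t)=e^{-2qt}e^{S_Nt}P(0)e^{S_N^\top t}+\int_0^te^{-2qs}e^{S_Ns}Q(t-s)e^{S_N^\top s}\,ds\succ0.\tag{8}
$$
From (3) and (5),
$$
\dot\xi=W_G-\xi S_N-W_\Gamma A_Z^{-1},\qquad\dot\eta=-\eta S_N+\big((I-R_{\bar E})W_\Gamma-R_{\bar E}W_\Delta\big)A_Z^{-1}.
$$
Let $\delta=\xi-x\mathbf u^\top$, so that $\delta C_x=-\mu_x$ and $\delta\Pi=\xi\Pi$. Substituting (4) and (7) shows that $\eta$, $\xi$ and $\delta$ all solve
$$
\dot z=f-zS_N-z(\kappa_x\sigma C_xC_x^\top+\kappa_pCC^\top)P^{-1},\tag{9}
$$
with $f=0$, $f=W_G+\kappa_x\sigma xC_x^\top P^{-1}$ and $f=W_G-v\mathbf u^\top$, respectively. By (8), $A_Z$ and $A_Z^{-1}$ are bounded on bounded intervals. Since (9) is linear and $\mathbf{SO}(3)$ is compact, the observer has a unique solution on $[0,\infty)$.

Every solution of (9) satisfies
$$
\tfrac d{dt}(zP)=fP+zP(S_N^\top-2qI)-z(k_{Rx}\sigma C_xC_x^\top+nk_{Rp}CC^\top),\tag{10}
$$
$$
\tfrac d{dt}|z|_P^2=2\langle fP,z\rangle-2q|z|_P^2-(k_x+2k_{Rx})\sigma|zC_x|^2-(k_p+2nk_{Rp})|zC|^2.\tag{11}
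$$

#### 1) The auxiliary state during outages

Define $w=\mathbf u^\top P\mathbf u$ and $\pi=P\mathbf u/w$. By (2),
$$
\dot w=k_x\sigma-2qw,\qquad\pi=C_x+\Pi\Lambda\pi.\tag{12}
$$
Hence $e^{-2qt}\lesssim w\lesssim1$, and $e^{2qt}w$ is non-decreasing. The scalar $w$ measures the weight retained on absolute position, and it can be arbitrarily small.

**Lemma 1.** For each fixed $\alpha\in(0,1)$ and all matrices $z$ with $n+2$ columns:

- (a) $|\pi|\lesssim w^{-\alpha}$ and $\int_t^{t+1}\sigma|\pi|^2\lesssim1$;
- (b) $|z\Pi|^2+w|z|^2\lesssim|z|_P^2\lesssim|z|^2$;
- (c) $|\Pi^\top P^{-1}\Pi|\lesssim1$ and $|C_x^\top P^{-1}\Pi|\lesssim|\pi|$.

**Lemma 2.** For each fixed $\alpha\in(0,1)$:

- (a) $|\delta|_P\lesssim1$, $|\xi\Pi|\lesssim1$ and $\int_t^{t+1}\sigma|\mu_x|^2\lesssim1$;
- (b) $|\delta|\lesssim w^{-\alpha}$;
- (c) $|\xi C-\frac1n\mu_Z\mathbf 1_n^\top|\lesssim e^{-qt}$.

Both lemmas are proved in Appendix I.

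#### 2) Excitation by gravity

The state $\xi$ follows a free-fall model, while its correction pulls it towards static landmarks. The correction signals therefore cannot all be small in a direction along which gravity acts.

**Lemma 3.** Uniformly over unit vectors $b\in\mathbb R^3$ and $t\ge0$,
$$
(\mathbf e_3^\top b)^2+\sup_{[t,t+1]}|b^\top\xi\Pi|^2\lesssim\int_t^{t+1}\big(\sigma|b^\top\mu_x|^2+|b^\top\xi C|^2\big).
$$

*Proof.* Denote the right side by $\epsilon^2$. Put $r_v=b^\top\xi C_v$, $r_C=b^\top\xi C$ and $g_b=g\,\mathbf e_3^\top b$. Equation (9) for $\delta$ gives
$$
\dot r_v=g_b+\nu_v,\qquad\dot r_C=r_v\mathbf 1_n^\top+\nu_C,
$$
where $\nu=(\nu_v\ \nu_C)=b^\top(\kappa_x\sigma\mu_xC_x^\top-\kappa_p\xi CC^\top)P^{-1}\Pi$. By Lemma 1(a),(c) and the Cauchy–Schwarz inequality, $\int_t^{t+1}|\nu|\lesssim\epsilon$.

For $s\in[0,1]$, the value $r_C(t+s)$ is thus within a constant multiple of $\epsilon$ of the polynomial
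$$
r_C(t)+\big(s\,r_v(t)+\tfrac12s^2g_b\big)\mathbf 1_n^\top.
$$
Since $\int_t^{t+1}|r_C|^2\le\epsilon^2$, this polynomial has $L^2[0,1]$ norm $\lesssim\epsilon$. All norms on polynomials of degree at most two are equivalent, so $|r_C(t)|+|r_v(t)|+|g_b|\lesssim\epsilon$. The differential equations extend the bound to $[t,t+1]$. ∎

#### 3) Excitation of the heading

Define the *discounted horizontal spread* of the GNSS fixes by
$$
\rho(t)=\min_{c\in\mathbb R^3}\int_0^t\sigma(s)e^{-2q(t-s)}|x^h(s)-c|^2\,ds.
$$
Taking $c=x^h(t)$ shows that $\rho$ is bounded. The main theorem is stated in terms of
$$
\iota(t)=k_m|\mathring y_m^h|^2+\rho(t),\qquad J(s,t)=\int_s^t\iota,\qquad\mathcal G(t)=1+\int_0^t\sigma(s)e^{2qs}ds.\tag{13}
$$
None of these depends on the observer state. By (12), $\mathcal G\asymp e^{2qt}w$.

Let $M(t)$ be the symmetric matrix with
$$
\theta^\top M\theta=4\big(k_{Rx}\sigma|\theta\times\mu_x|^2+k_{Rp}|\theta\times\mu_Z|^2+k_m|\theta\times\mathring y_m|^2\big),
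$$
and put $H(s,t)=\int_s^t\mathbf e_3^\top M\mathbf e_3$. Lemma 2(a) gives $\int_t^{t+1}\|M\|\lesssim1$.

**Lemma 4.** For $0\le s\le t$, one has $1+H(s,t)\asymp1+J(s,t)$.

The proof is in Appendix II.

**Lemma 5.** The transition matrix $\Phi$ of $\dot\theta=-M\theta$ satisfies $\|\Phi(t,s)\|\lesssim e^{-\gamma J(s,t)}$ for some $\gamma>0$ and all $t\ge s\ge0$.

*Proof.* Let $\bar M=\int_t^{t+1}M$. Let $\lambda$ be its least eigenvalue, with a unit eigenvector $\phi$ such that $\mathbf e_3^\top\phi\ge0$. Choose a unit vector $b\perp\phi$ with $|\mathbf e_3^\top b|=|\phi\times\mathbf e_3|$. Since $|b^\top\mu|\le|\phi\times\mu|$ for every $\mu$, Lemmas 3 and 2(c) give
$$
|\phi-\mathbf e_3|^2\le2|\phi\times\mathbf e_3|^2\lesssim\lambda+e^{-2qt}.
$$
Consequently,
$$
H(t,t+1)=\mathbf e_3^\top\bar M\mathbf e_3\le2\lambda+2\|\bar M\|\,|\phi-\mathbf e_3|^2\lesssim\lambda+e^{-2qt}.
$$

For a solution $\theta$ and $s\in[t,t+1]$, the Cauchy–Schwarz inequality gives $|\theta(s)-\theta(t)|^2\lesssim\int_t^{t+1}\theta^\top M\theta$. Hence
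$$
\lambda|\theta(t)|^2\le\theta(t)^\top\bar M\theta(t)\lesssim\int_t^{t+1}\theta^\top M\theta=\tfrac12\big(|\theta(t)|^2-|\theta(t+1)|^2\big).
$$
Thus $\|\Phi(t+1,t)\|\le\exp(-cH(t,t+1)+c'e^{-2qt})$ for constants $c,c'>0$. Multiply over consecutive unit intervals. On a final shorter interval, use $\|\Phi\|\le1$ and $H\lesssim1$. Lemma 4 then gives the claim. ∎

#### 4) A linear equation for the attitude error

**Lemma 6.** One has $R_{\bar E}=\mathcal R(\zeta/|\zeta|)$, where $\zeta=(\zeta_0,\theta)\in\mathbb R\times\mathbb R^3$ starts at a quaternion of the initial attitude error and solves
$$
\dot\zeta=\big(K(t)-\mathrm{diag}(0,M(t))\big)\zeta.\tag{14}
$$
The symmetric matrix $K$ depends linearly on $V_{\bar E}(0)$, does not depend on $R_{\bar E}(0)$, and satisfies $\int_t^{t+1}\|K\|\lesssim|V_{\bar E}(t)|$.

*Proof.* At a fixed time, consider the function on $\mathbf{SO}(3)$ given by
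$$
F(\mathcal R)=2k_{Rx}\sigma(\mu_x-\eta C_x)^\top\mathcal R\mu_x+2k_{Rp}(\mu_Z+\eta C\mathbf 1_n)^\top\mathcal R\mu_Z+2k_m\mathring y_m^\top\mathcal R\mathring y_m.
$$
By (4) and (7), its derivative at $R_{\bar E}$ along $R_{\bar E}\omega^\times$ is $-\frac12\omega^\top\Omega_\Delta$.

Let $\mathfrak q^\top K\mathfrak q$ be the sum of the terms of $F(\mathcal R(\mathfrak q))$ that contain $\eta$, and put $\Xi=K-\mathrm{diag}(0,M)$. By (1), $F(\mathcal R(\mathfrak q))-\mathfrak q^\top\Xi\mathfrak q$ is constant on unit quaternions. A continuous lift $\mathfrak q$ of $R_{\bar E}$ obeys $\dot{\mathfrak q}=-\frac12\mathfrak q\Omega_\Delta$. Therefore, for all $\omega$,
$$
(\mathfrak q\omega)^\top\Xi\mathfrak q=-\tfrac12\omega^\top\Omega_\Delta=(\mathfrak q\omega)^\top\dot{\mathfrak q}.
$$
It follows that $\dot{\mathfrak q}=\Xi\mathfrak q-(\mathfrak q^\top\Xi\mathfrak q)\mathfrak q$, which is the equation satisfied by $\zeta/|\zeta|$.

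The stated dependence of $K$ holds because $\eta$ solves (9) with $f=0$. Finally, $\|K\|\lesssim\sigma|\eta C_x||\mu_x|+|\eta C||\mu_Z|$, and (11) gives
$$
\int_t^{t+1}\big(\sigma|\eta C_x|^2+|\eta C|^2\big)\lesssim|\eta(t)|_P^2=|V_{\bar E}(t)|^2.
$$
The Cauchy–Schwarz inequality and Lemma 2(a) finish the proof. ∎

### C. Observer Analysis

**Theorem 1.** Let Assumption 1 hold. Consider the observer (3), (4) with any gains $k_x,k_p,k_{Rx},k_{Rp},q>0$ and $k_m\ge0$, any $V_Z(0)$, and any invertible $A_Z(0)$. Let $\iota$, $J$ and $\mathcal G$ be as in (13). There are a constant $\gamma>0$ and a closed null set $\mathcal N$ of initial estimates such that the following hold.

**(i)** The correction terms are essentially bounded if and only if $\sigma$ is PE or vanishes almost everywhere after some finite time.

**(ii)** The translation error satisfies $|V_{\bar E}(t)|\le e^{-q(t-s)}|V_{\bar E}(s)|$ for $t\ge s$.

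**(iii)** The equilibrium $\bar E=I$ is uniformly stable, and $|\bar E(t)-I|=O(e^{-\gamma J(0,t)})$ whenever $\hat X(0)\notin\mathcal N$. It is AGAS if and only if $J(0,\infty)=\infty$. It is LES if and only if $\iota$ is PE.

**(iv)** Suppose in addition that $k_m\mathring y_m^h\ne0$ or that $x$ is bounded. For $\hat X(0)\notin\mathcal N$,
$$
|\hat X(t)-X(t)|=O\big(e^{-\gamma J(0,t)}+\mathcal G(t)^{-1/2}\big).\tag{15}
$$
Thus $\hat X-X\to0$ for almost every initial estimate if $J(0,\infty)=\mathcal G(\infty)=\infty$. If either quantity is finite, the initial estimates for which $\hat X-X\to0$ form a null set.

Item (ii) is the estimate already obtained in [8].

*Proof.* **Proof of item (i).** By the Cauchy–Schwarz inequality, $1=(\mathbf u^\top C_x)^2\le w\,C_x^\top P^{-1}C_x$. Hence $\mathrm{tr}(qI-S_\Gamma)\ge k_x\sigma/(2w)$, and bounded corrections require $\sigma/w$ to be essentially bounded.

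Conversely, $|\eta|_P$ is non-increasing by (11). Lemmas 1 and 2 then show that $A_Z^{-1}C$, $\xi C$ and $\eta C$ are bounded, and that $A_Z^{-1}C_x$, $\mu_x$ and $\eta C_x$ are $O(w^{-1/2})$. After substituting (7) into (4), the last three occur only in terms multiplied by $\sigma$. So essential boundedness of $\sigma/w$ is also sufficient.

If $\sigma/w\le c$ almost everywhere, then $\sigma=0$ almost everywhere on $\{w<1/c\}$. Once $w$ falls below $1/c$, it therefore decreases forever. Thus $\sigma/w$ is essentially bounded exactly when $\inf w>0$ or $\sigma$ eventually vanishes. Finally, $\inf w>0$ is equivalent to $\sigma$ being PE, because
$$
k_xe^{-2qT}\int_t^{t+T}\sigma\le w(t+T)\le e^{-2qT}\sup w+k_x\int_t^{t+T}\sigma.
$$

**Proof of item (ii).** Apply (11) to $z=\eta$, with $f=0$ and $|\eta|_P=|V_{\bar E}|$.

**Proof of item (iii).** Decrease the constant $\gamma$ of Lemma 5 so that $\gamma\sup\iota\le q/2$. By Lemma 6 and item (ii), there is a constant $c_1>0$ such that
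$$
\int_s^\infty e^{\gamma J(s,t)}\|K(t)\|\,dt\le\epsilon_s:=c_1|V_{\bar E}(s)|.
$$
Let $\zeta$ solve (14) with $|\zeta(s)|=1$. Since $M\succeq0$, Gronwall's inequality and variation of constants give, for $t\ge s$,
$$
\begin{gathered}
|\zeta(t)|\le e^{\epsilon_s},\qquad\int_s^\infty|\dot\zeta_0|\le\epsilon_se^{\epsilon_s},\\
|\theta(t)|\lesssim e^{-\gamma J(s,t)}\big(|\theta(s)|+\epsilon_se^{\epsilon_s}\big).
\end{gathered}\tag{16}
$$

*Stability.* If $|\bar E(s)-I|$ is below a fixed threshold, (16) gives $|\zeta_0(t)|\ge1/2$ for all $t\ge s$. By (1) and item (ii),
$$
|\bar E(t)-I|\lesssim e^{-\gamma J(s,t)}|\bar E(s)-I|.
$$
This proves uniform stability, and LES when $\iota$ is PE.

*The exceptional set.* Fix $V_{\bar E}(0)$. By (16), the limit $\ell(\zeta(0))=\lim_{t\to\infty}\zeta_0(t)$ exists and is linear in $\zeta(0)$. It is not identically zero, since the solution with $\zeta(s)=(1,0)$ has a nonzero limit once $\epsilon_se^{\epsilon_s}<1$. The map $V_{\bar E}(0)\mapsto K$ is linear into $L^1[0,\infty)$, so Gronwall's inequality shows that $\ell$ depends continuously on $V_{\bar E}(0)$.

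Let $\mathcal N$ be the set of initial estimates with $\ell(\zeta(0))=0$. It is closed. For each $V_{\bar E}(0)$, its section is the image in $\mathbf{SO}(3)$ of a great 2-sphere of unit quaternions, so $\mathcal N$ is null by Fubini's theorem. Outside $\mathcal N$, the norm $|\zeta|$ is bounded away from zero, and (1), (16) and item (ii) give the stated rate. In particular, $J(0,\infty)=\infty$ implies AGAS.

*Necessity for AGAS.* Let $\zeta^*=(0,\mathbf e_3)$, and consider the solution with $\zeta(s)=\zeta^*$. Completing the square gives $-2(\theta-\mathbf e_3)^\top M\theta\le\frac12\mathbf e_3^\top M\mathbf e_3$. Differentiating $|\zeta-\zeta^*|^2$ and using (16), we obtain
$$
|\zeta(t)-\zeta^*|^2\le\tfrac12H(s,t)+4\epsilon_se^{2\epsilon_s}.\tag{17}
$$
If $J(0,\infty)<\infty$, then $H(0,\infty)<\infty$ by Lemma 4. For large $s$ the right side of (17) stays below $1/4$, so this solution has $\theta\not\to0$.

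Hence, for each $V_{\bar E}(0)$, the values $\zeta(0)$ for which $\theta\to0$ form a proper linear subspace. As $\zeta$ is bounded, $R_{\bar E}\to I$ requires $\theta\to0$. By Fubini's theorem, the Borel set of initial estimates with $R_{\bar E}\to I$ is null.

*Necessity for LES.* Take $V_{\bar E}=0$. Then $\zeta_0$ is constant and $\dot\theta=-M\theta$. LES yields a $T$ with $\|\Phi(s+T,s)\|\le1/2$ for all $s$, and (17) then gives $H(s,s+T)\ge1/2$. Thus $H(s,s+jT)\ge j/2$ for all integers $j\ge1$. By Lemma 4, $J(s,s+jT)\ge1$ for some fixed $j$ and all $s$, so $\iota$ is PE.

**Proof of item (iv).** Let $\hat X(0)\notin\mathcal N$. Item (iii) bounds $|\hat R-R|$. Lemma 1(b) and item (ii) give
$$
|\eta|\lesssim w^{-1/2}|V_{\bar E}|=O(\mathcal G^{-1/2}).
$$
By (6), the bound (15) follows once we show, after decreasing $\gamma$, that
$$
|(R_{\bar E}^\top-I)(V-\xi)|=O(e^{-\gamma J(0,t)}).\tag{18}
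$$
This needs an argument because $V-\xi$ need not be bounded.

*Case A: $k_m\mathring y_m^h\ne0$.* Here $J(0,t)\gtrsim t$. By Lemma 2(b),
$$
|V-\xi|\le|V-x\mathbf u^\top|+|\delta|\lesssim1+t+e^{2q\alpha t}.
$$
For small $\alpha$ this is $\lesssim e^{\gamma J(0,t)/2}$. So (18) holds with $\gamma/2$ in place of $\gamma$.

*Case B: $k_m\mathring y_m^h=0$ and $x$ is bounded.* The matrix $\xi^h$ solves (9) with $fP=\kappa_x\sigma x^hC_x^\top$. Completing the square in (11) gives
$$
\tfrac d{dt}|\xi^h|_P^2\le-2q|\xi^h|_P^2+\frac{\kappa_x^2}{k_x}\sigma|x^h|^2.
$$
Comparison with (12) yields $|\xi^h|_P^2\lesssim w$. By Lemma 1(b),
$$
|\xi^h|\lesssim1,\qquad|\mu_x^h|\lesssim1,\qquad|\mu_Z^h|\lesssim\sqrt w.\tag{19}
$$
Only the third row of $V-\xi$ can therefore be unbounded, and its norm is $\lesssim w^{-\alpha}$. By (1), it suffices to prove that, for some $\alpha\in(0,1)$,
$$
|\theta^h(t)|=O\big(w(t)^\alpha e^{-\gamma J(0,t)}\big).\tag{20}
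$$

Put $m=4k_{Rx}\sigma(\mathbf e_3^\top\mu_x)^2+4k_{Rp}(\mathbf e_3^\top\mu_Z)^2$. Then $(\theta^h)^\top M\theta^h\ge m|\theta^h|^2$, so (14) gives, almost everywhere,
$$
\tfrac d{dt}|\theta^h|\le-m|\theta^h|+|M\mathbf e_3||\theta|+\|K\||\zeta|.
$$
Lemma 3 with $b=\mathbf e_3$ and Lemma 2(c) show that $\exp(-\int_s^tm)\lesssim e^{-\beta(t-s)}$ for some $\beta\in(0,q/2]$. Using Lemma 6 and item (ii), we get
$$
|\theta^h(t)|=O\Big(e^{-\beta t}+\int_0^te^{-\beta(t-s)}|M(s)\mathbf e_3|\,|\theta(s)|\,ds\Big).\tag{21}
$$
Take $\alpha=\beta/(8q)$, and decrease $\gamma$ so that $\gamma\sup\iota\le\beta/4$. The first term of (21) is then $\lesssim w^\alpha e^{-\gamma J(0,t)}$.

Split the integral over the intervals $\mathcal I_j=[t-j-1,t-j]\cap[0,\infty)$, $j\ge0$. By (12), both $\sup_{\mathcal I_j}w$ and $\int_{\mathcal I_j}\sigma$ are $\lesssim\min\{1,e^{2qj}w(t)\}$. By (19) and Lemma 2(a),
$$
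|M\mathbf e_3|\lesssim\sigma|\mu_x||\mu_x^h|+|\mu_Z||\mu_Z^h|\lesssim\sigma|\mu_x|+\sqrt w.
$$
The Cauchy–Schwarz inequality and Lemma 2(a) now give
$$
\int_{\mathcal I_j}|M\mathbf e_3|\lesssim\min\{1,e^{2qj}w(t)\}^{1/2}\le e^{\beta j/4}w(t)^\alpha.
$$
On $\mathcal I_j$, (16) gives $|\theta|=O(e^{\beta j/4}e^{-\gamma J(0,t)})$. The contribution of $\mathcal I_j$ to (21) is thus $O(e^{-\beta j/2}w(t)^\alpha e^{-\gamma J(0,t)})$. Summing over $j$ proves (20), and hence (15).

*Necessity.* The case $J(0,\infty)<\infty$ was settled in the proof of item (iii). Suppose that $\mathcal G(\infty)<\infty$. In Case B we have $J(0,\infty)\lesssim\int_0^\infty\sigma<\infty$, so only Case A remains.

Let $\chi=e^{2qt}\eta P\mathbf u=e^{2qt}w\,\eta\pi$. Equations (10) and (11) give
$$
\dot\chi=-k_{Rx}\sigma e^{2qt}\eta C_x,\qquad k_x\int_s^\infty\sigma e^{2qt}|\eta C_x|^2dt\le e^{2qs}|\eta(s)|_P^2.
$$
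Therefore
$$
\int_s^\infty|\dot\chi|\lesssim\big(\mathcal G(\infty)-\mathcal G(s)\big)^{1/2}e^{qs}|\eta(s)|_P,
$$
and $\chi$ has a limit that is linear in $V_{\bar E}(0)$. For the solution with $\eta(s)=\mathbf e_1\mathbf u^\top$, we have $|\chi(s)|\ge w(0)$ and $e^{qs}|\eta(s)|_P\lesssim1$. Its limit is nonzero when $s$ is large.

Hence $\eta\pi$ has a nonzero limit for every $V_{\bar E}(0)$ outside a proper subspace. By (12) and Lemma 1,
$$
|\eta C_x-\eta\pi|=|\eta\Pi\Lambda\pi|=O(e^{-qt}w^{-1/4})\to0.
$$
By (6) and (18), $|\hat x-x|$ has a positive limit for almost every initial estimate. ∎

**Remark 1.** On the slice $V_{\bar E}(0)=0$, the set $\mathcal N$ consists of the half-turn errors identified in [8], [9]. The proof shows that the exceptional attitudes form a null set for every other translation error too. Also, the theorem in [8] implicitly needs a condition on the field or the motion: for a vertical field and a hovering robot, $J\equiv0$.

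## V. EXAMPLES

In both corollaries, Assumption 1 holds and the gains and $Z(0)$ are as in Theorem 1.

**Corollary 1 (with magnetometer).** Let $k_m>0$ and let $\mathring y_m$ be non-vertical.

- (a) For every $\sigma$, the equilibrium $\bar E=I$ is AGAS and LES. Outside $\mathcal N$, the errors in $R$, $v$ and $p_i-x$ tend to zero exponentially.
- (b) The full state converges from almost every initial estimate if and only if $\int_0^\infty\sigma e^{2qt}dt=\infty$. The convergence is exponential if $\sigma$ is PE.

*Proof.* The function $\iota$ is bounded below by a positive constant, so Theorem 1(iii) applies. Multiply (6) by $\Pi$, and use $|(V-\xi)\Pi|\lesssim1+t$ and $|\eta\Pi|\lesssim|V_{\bar E}|$. This proves (a). Part (b) follows from Theorem 1(iv), since $\mathcal G\gtrsim e^{2qt}$ when $\sigma$ is PE. ∎

If all GNSS windows last at least some $\tau>0$, the condition in (b) says only that GNSS is never lost for good. No estimator that may be started at an arbitrary time can require less, because after the last window a translation of the scene changes no measurement. Even a finite total duration of GNSS can suffice, as the windows $[k,k+e^{-2qk})$ show.

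**Corollary 2 (without magnetometer).** Let $k_m=0$ and let $x$ be bounded.

- (a) Suppose, as in [9], that $\sigma$ is PE and that $|\mu_x\times\mu_Z|\ge\varepsilon>0$ whenever $\sigma=1$. Then $\rho$ is PE, so $\bar E=I$ is AGAS and LES.
- (b) Let $\sigma=1$ exactly on successive disjoint windows $[t_k,t_k+\tau)$, $k\ge1$, separated by outages of length $L_k=t_{k+1}-t_k-\tau$. Suppose that $x^h$ equals a constant $x_k$ on the $k$th window. Then the full state converges from almost every initial estimate if and only if
$$
\sum_ke^{-2qL_k}|x_{k+1}-x_k|^2=\infty.\tag{22}
$$

*Proof.* (a) Since $\inf w>0$, Lemma 2 shows that $\mu_x$ and $\mu_Z$ are bounded. Thus $\varepsilon\lesssim|\mu_x^h|+|\mu_Z^h|$ whenever $\sigma=1$, and $\mathbf e_3^\top M\mathbf e_3$ is PE. Lemma 4, applied on sufficiently long intervals, shows that $\rho$ is PE.

(b) Here $\mathcal G(\infty)=\infty$. Let $s_k$ be the $k$th term of (22). By Theorem 1(iv), it suffices to show that $\int_0^\infty\rho\asymp\sum_ks_k$.

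On the second half of window $k+1$, keeping only windows $k$ and $k+1$ in the definition of $\rho$ gives $\rho\gtrsim s_k$. This is the lower bound.

For the upper bound, take $c=x_j$ on $[t_j,t_{j+1})$. For $i\le k<j$ we have $t_j-t_i-\tau\ge L_k+(j-i-1)\tau$. Also $|x_j-x_i|^2\le(j-i)\sum_{k=i}^{j-1}|x_{k+1}-x_k|^2$. Hence
$$
\int_{t_j}^{t_{j+1}}\rho\lesssim\sum_{i<j}\ \sum_{k=i}^{j-1}(j-i)e^{-2q\tau(j-i)}s_k.
$$
For given $k$ and $l$, at most $l$ pairs $(i,j)$ satisfy $i\le k<j$ and $j-i=l$. Since $\sum_ll^2e^{-2q\tau l}<\infty$, summing over $j$ gives the upper bound. ∎

For instance, let the robot alternate between two horizontally distinct sites, with $L_k=1+\lambda\log k$ and $\lambda\ge0$. Without a magnetometer, the observer converges almost globally exactly when $\lambda\le1/(2q)$. With a magnetometer and a non-vertical field, it does so however fast $L_k$ grows.

## VI. CONCLUSION

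For bounded motion, exact measurements and continuously visible landmarks, Theorem 1 determines when the observer of [8], [9] converges. No gain inequality or special initialisation is required. Convergence of the attitude is decided by $J$, and convergence of the full state by $J$ and $\mathcal G$ together.

These conditions are exact for this observer, and they are stronger than observability of the system. For example, (22) can fail although the fixes determine the heading, because the observer forgets old data. Moreover, when GNSS keeps returning after outages of unbounded length, item (i) shows that the correction terms are unbounded. The effect of these large gains under noise and discretisation is not analysed here.

## APPENDIX I. PROOFS OF LEMMAS 1 AND 2

Both proofs use the following comparison principle. Let $\alpha\in(0,1)$ and $\kappa\ge k_x$, and suppose that
$$
\dot\phi=-\kappa\frac\sigma w\phi+f_1+\frac\sigma wf_2,\qquad|f_1|+|f_2|\lesssim w^{-\alpha}.\tag{23}
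$$
Then $|\phi|\lesssim w^{-\alpha}$. Indeed, by (12),
$$
\tfrac d{dt}(w^\alpha\phi)=-\Big(2q\alpha+(\kappa-\alpha k_x)\frac\sigma w\Big)w^\alpha\phi+w^\alpha f_1+\frac\sigma w\,w^\alpha f_2.
$$
So $|w^\alpha\phi|$ cannot increase while it exceeds both $\sup|w^\alpha f_1|/(2q\alpha)$ and $\sup|w^\alpha f_2|/(\kappa-\alpha k_x)$.

*Proof of Lemma 1.* (a) The equations for $P$ and $w$ give
$$
\dot\pi=-C_vC_x^\top\pi+k_x\frac\sigma w(C_x-\pi).
$$
Apply (23) to the last $n+1$ components, and then to the first. This gives $|\pi|\lesssim w^{-\alpha}$. With $\alpha=1/4$,
$$
\sigma|\pi|^2\lesssim k_x\sigma w^{-1/2}=2\tfrac d{dt}\sqrt w+2q\sqrt w,
$$
and the integral of the right side over a unit interval is bounded.

(b) Since $e^{S_Ns}=I-sC_vC_x^\top$, (8) shows that $P$ is bounded. For $t\ge1$ it also gives
$$
|z|_P^2\ge k_p\int_0^1e^{-2qs}\,|zC-s\,zC_v\mathbf 1_n^\top|^2\,ds.
$$
The right side is a fixed positive definite quadratic form in $z\Pi$. On $[0,1]$, $P$ is continuous and positive definite. Hence $|z\Pi|\lesssim|z|_P$ for all $t$.

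The Cauchy–Schwarz inequality gives $w|z\pi|^2\le|z|_P^2$, and part (a) gives $w|\pi|^2\lesssim1$. By (2) and (12),
$$
z=(z\pi-z\Pi\Lambda\pi)\mathbf u^\top+z\Pi\Lambda.\tag{24}
$$
It follows that $w|z|^2\lesssim|z|_P^2$.

(c) The inequality $|z\Pi|\lesssim|z|_P$ says that $P^{-1/2}\Pi$ is bounded, which is the first claim. Next, $\pi^\top P^{-1}\Pi=\mathbf u^\top\Pi/w=0$. By (12), therefore,
$$
C_x^\top P^{-1}\Pi=-(\Lambda\pi)^\top\Pi^\top P^{-1}\Pi,
$$
which gives the second claim. ∎

*Proof of Lemma 2.* The forcing $f=W_G-v\mathbf u^\top$ of $\delta$ is bounded by Assumption 1.

(a) By (11) and Young's inequality,
$$
\tfrac d{dt}|\delta|_P^2\le-q|\delta|_P^2-k_x\sigma|\mu_x|^2+|f|_P^2/q.
$$
This bounds $|\delta|_P$ and, after integration, $\int_t^{t+1}\sigma|\mu_x|^2$. Lemma 1(b) then bounds $\xi\Pi=\delta\Pi$.

(b) Multiplying (10) by $\mathbf u$ and using (12) gives
$$
\tfrac d{dt}(\delta\pi)=-\kappa_x\frac\sigma w\,\delta\pi+f\pi+k_{Rx}\frac\sigma w\,\delta\Pi\Lambda\pi.
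$$
By part (a) and Lemma 1(a), this has the form (23). So $|\delta\pi|\lesssim w^{-\alpha}$, and (24) gives the claim.

(c) Let $D=C(I_n-\frac1n\mathbf 1_n\mathbf 1_n^\top)$. The quantity to be bounded is $|\delta D|$. We have
$$
CC^\top D=D,\qquad C_v^\top D=C_x^\top D=\mathbf u^\top D=0.
$$
Thus $B=PD-\frac{k_p}{2q}D$ solves $\dot B=(S_N-2qI)B$, and $|B|\lesssim(1+t)e^{-2qt}$. Part (b) with $\alpha=1/4$ gives $|\delta|\lesssim e^{qt/2}$, so $|\delta B|+|fB|\lesssim e^{-qt}$.

Multiply (10) by $D$, and use $fD=0$ and $\delta D=\frac{2q}{k_p}(\delta PD-\delta B)$. The result is
$$
\tfrac d{dt}(\delta PD)=-\frac{2q\kappa_p}{k_p}\,\delta PD+fB+\frac{2qnk_{Rp}}{k_p}\,\delta B.
$$
The decay rate exceeds $q$. Hence $|\delta PD|\lesssim e^{-qt}$, and so $|\delta D|\lesssim e^{-qt}$. ∎

## APPENDIX II. PROOF OF LEMMA 4

Put
$$
\mathcal A=\int_s^t\big(\sigma|\mu_x^h|^2+|\xi^hC|^2\big).
$$
By Lemma 2(c),
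$$
1+H(s,t)\asymp1+\mathcal A+k_m|\mathring y_m^h|^2(t-s).
$$
It therefore suffices to prove that $1+\mathcal A\asymp1+\int_s^t\rho$.

*Step 1: the running mean of the fixes.* Define $\bar x(t)$ and $\rho_0(t)$ by requiring, for all $c\in\mathbb R^3$,
$$
w(0)e^{-2qt}|x^h(0)-c|^2+k_x\int_0^t\sigma(r)e^{-2q(t-r)}|x^h(r)-c|^2dr=\rho_0(t)+w(t)|c-\bar x(t)|^2.
$$
Let $d=x^h-\bar x$. Differentiating the identity in $t$ gives
$$
\dot{\bar x}=k_x\sigma d/w,\qquad\dot\rho_0=-2q\rho_0+k_x\sigma|d|^2.
$$
Taking $c=x^h(t)$ and using the bound on $v$ shows that $\rho_0+w|d|^2\lesssim1$.

The minimum defining $\rho(t)$ is attained in the convex hull of $x^h([0,t])$. Hence $0\le\rho_0-k_x\rho\lesssim t^2e^{-2qt}$. Integrating the equation for $\rho_0$ now gives
$$
1+\int_s^t\rho\asymp1+\mathcal D,\qquad\mathcal D:=\int_s^t\sigma|d|^2.\tag{25}
$$

*Step 2: centring the auxiliary state.* Let $z=\xi^h-\bar x\mathbf u^\top=\delta^h+d\mathbf u^\top$. Then
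$$
|z|_P\lesssim1,\qquad z\Pi=\xi^h\Pi,\qquad zC_x=d-\mu_x^h.
$$
The matrix $z$ solves (9) with
$$
fP=\sigma d(\kappa_xC_x-k_x\pi)^\top=\sigma d(k_{Rx}C_x-k_x\Pi\Lambda\pi)^\top.\tag{26}
$$
Put $\psi=z\Pi\Lambda\pi$, and divide $[s,t]$ into unit intervals and a remainder. On each unit interval, apply Lemma 1(a) together with Lemma 3 for $b=\mathbf e_1$ and $b=\mathbf e_2$. On the remainder, apply Lemmas 1(a) and 2(a). This gives
$$
\int_s^t\sigma|\psi|^2\lesssim1+\mathcal A.\tag{27}
$$

*Step 3: $\mathcal A\lesssim1+\mathcal D$.* By (11), (26) and Young's inequality,
$$
\tfrac d{dt}|z|_P^2\le-k_x\sigma|zC_x|^2-k_p|zC|^2+\tfrac12k_{Rx}\sigma|d|^2+2k_x\sigma|d||\psi|.
$$
Integrate, and use $\mu_x^h=d-zC_x$ and (27). We obtain
$$
\mathcal A\lesssim1+\mathcal D+\sqrt{\mathcal D(1+\mathcal A)}.
$$
Since $\mathcal A$ is finite, Young's inequality gives $\mathcal A\lesssim1+\mathcal D$.

*Step 4: $\mathcal D\lesssim1+\mathcal A$.* Let $\bar z=z\pi$, so that $w|\bar z|^2\le|z|_P^2\lesssim1$. Multiplying (10) by $\mathbf u$ and using (26) gives
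$$
\tfrac d{dt}(w\bar z)=-2qw\bar z+k_{Rx}\sigma\mu_x^h.
$$
Therefore
$$
\begin{aligned}
\tfrac d{dt}(w|\bar z|^2)&=-2qw|\bar z|^2-k_x\sigma|\bar z|^2+2k_{Rx}\sigma\bar z^\top\mu_x^h\\
&\le-\frac{k_x}2\sigma|\bar z|^2+\frac{2k_{Rx}^2}{k_x}\sigma|\mu_x^h|^2.
\end{aligned}
$$
Integration yields $\int_s^t\sigma|\bar z|^2\lesssim1+\mathcal A$. By (12), $d=\mu_x^h+\bar z-\psi$. Together with (27), this gives $\mathcal D\lesssim1+\mathcal A$.

Steps 3 and 4 and (25) prove the lemma. ∎
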